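# ON THE RATE OF CONVERGENCE OF MINIMUM DISTANCE ESTIMATORS OF A MIXING DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

## Summary

The estimator of Choi and Bulgren and the minimum Kolmogorov distance estimator of Robbins are known to be consistent. We find their rates of convergence for normal location mixtures with unit variance, when the distance is minimized to within \(1/n\). Put \(\mu_n=\log n/\log\log n\).

Suppose first that the parameter set is a compact interval and that the mixing distribution function (d.f.) \(G\) has a nonzero absolutely continuous part. Then the Choi–Bulgren estimator is not \(\sqrt n\)-consistent for the mixture d.f. in the sup norm, nor for any moment of \(G\), not even the mean. Each of these squared errors is \(n^{-1}2^{(1+o_p(1))\mu_n}\). Its squared Hellinger error and its empirical Bayes regret are \(n^{-1}5^{(1+o_p(1))\mu_n}\). For Robbins' estimator the base 5 becomes 3.

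When the parameter set is the real line, the loss is a power of \(n\). For the squared Hellinger error and the regret, the best rate exponents valid for all sub-Gaussian \(G\) are \(1/3\) for the first estimator and \(1/2\) for the second. For the first, \(1/3\) is also the best such exponent in the sup norm. These lower bounds are obtained with normal \(G\).

## 1. Construction of the estimators and description of the results

Let \(\Theta\) be a compact interval or the real line, and let \(\varphi\) and \(\Phi\) be the standard normal density and d.f. For a d.f. \(H\) on \(\Theta\), put
\[
P_H(x)=\int_\Theta\Phi(x-\theta)\,dH(\theta),\qquad p_H=P_H'.
\]
We observe independent \(X_1,\dots,X_n\) with d.f. \(F=P_G\) and density \(f\), where \(G\) is fixed and unknown. Write \(F_n\) for the empirical d.f., \(X_{(i)}\) for the order statistics and \(\|\cdot\|\) for the sup norm. We consider two criteria:
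\[
\text{(C)}\quad d(H)=\Big\{\frac1n\sum_{i=1}^n\Big(P_H(X_{(i)})-\frac in\Big)^2\Big\}^{1/2},
\qquad
\text{(K)}\quad d(H)=\|P_H-F_n\|.
\]
Throughout, \(\hat G_n\) is any measurable estimator on \(\Theta\) with
\[
d(\hat G_n)\le\inf_H d(H)+1/n. \tag{1}
\]
Criterion (C) is due to Choi and Bulgren [3], who minimize over \(n\)-point d.f.'s. This restriction does not change the infimum, by Fenchel's form of Carathéodory's theorem, since \((P_H(X_i))_{i\le n}\) lies in the convex hull of a connected curve in \(R^n\). Criterion (K) is that of Robbins [13] and of Deely and Kruse [4].

Put \(\hat p=p_{\hat G_n}\). We study the losses
\[
K_n=\|P_{\hat G_n}-F\|,\qquad h_n^2=\int(\sqrt{\hat p}-\sqrt f)^2,\qquad
R_n=\int\Big(\frac{\hat p'}{\hat p}-\frac{f'}f\Big)^2f .
\]
The posterior mean under \(H\) is \(x+p_H'(x)/p_H(x)\). Hence \(R_n\) is the regret of the empirical Bayes rule based on \(\hat G_n\), that is, its excess squared error risk for a new observation.

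Henna [6] proved consistency in case (C) for a general identifiable continuous family on a compact set. His main step passes from \(d(\hat G_n)\to0\) to \(K_n\to0\). Since \(d(\hat G_n)=O_p(n^{-1/2})\), one may hope that \(K_n\) has the same order. We show that this is false, and we determine how much is lost. Theorems 1 and 2 treat compact \(\Theta\), where the loss exceeds every power of \(\log n\) if \(G\) has a nonzero absolutely continuous part. Theorem 3 treats the real line.

Earlier rate results point the other way. With a bounded number of components and strong identifiability, criterion (K) gives optimal rates for \(G\); see Chen [1] and Heinrich and Kahn [5]. For normal mixtures with sub-Gaussian \(G\), the nonparametric maximum likelihood estimator has squared Hellinger error and average regret at most \((\log n)^C/n\), by Zhang [17] and Jiang and Zhang [8]. Chen and Wu [2] give sharper bounds for compact \(\Theta\). Jana, Polyanskiy and Wu [7] prove that minimum Hellinger and minimum \(\chi^2\) estimators have optimal regret for Poisson mixtures, and they note that distances between d.f.'s lie outside their theory.

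Jung and Gao [9] construct pairs of normal mixtures whose Hellinger distance is much larger than their total variation distance. Such pairs show that an inequality between distances cannot be improved, but they do not tell us where a given estimator falls. Our lower bounds concern the estimators themselves. They hold at a fixed \(G\), for every solution of (1), with probability tending to one.

The reason for the loss is as follows. A normal mixture can follow the oscillations of \(F_n\) in the centre of the sample only up to a certain frequency. Since it is an entire function, it reaches the highest frequency only by making large errors in the tails. Both criteria give so little weight to the tails that the minimizer makes these errors. Lemma 8 is the precise statement.

We write \(L=\log n\), \(D=P_{\hat G_n}-F\), \(Y=\sqrt n\,D\) and \(Y_H=\sqrt n(P_H-F)\). We put
\[
a=\tfrac12\ \text{ in case (C)},\qquad a=0\ \text{ in case (K)},\qquad \beta=\frac1{2+2a}.
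\]
The positive constants \(c,C\) do not depend on \(n\) and may change from line to line. Asymptotic inequalities are meant for large \(n\). We use the classical polynomial inequalities of Chebyshev, Markov, Nikolskii and Remez, and Jackson's theorem.

## 2. Two elementary lemmas

The first lemma is a quantitative form of Henna's step. Its ingredients are well known.

**Lemma 1.** *For any family of continuous d.f.'s in place of \(\Phi(x-\theta)\), we have \(d(\hat G_n)=O_p(n^{-1/2})\) and \(K_n=O_p(n^{-\beta})\). In case (C), for every \(H\),*
\[
\Big|d(H)-\Big\{\int(P_H-F_n)^2dP_H\Big\}^{1/2}\Big|\le\frac1n. \tag{2}
\]

**Proof.** The integral in (2) equals
\[
\frac1n\sum_i\Big(P_H(X_{(i)})-\frac{2i-1}{2n}\Big)^2+\frac1{12n^2},
\]
so (2) follows from the triangle inequality. Also \(d(\hat G_n)\le\|F-F_n\|+1/n\), which proves the first assertion and settles case (K).

If \(F_n(x_0)-P_H(x_0)=\delta>0\), then \(F_n(x)-P_H(x)\ge\delta-\{P_H(x)-P_H(x_0)\}\) for \(x\ge x_0\). Hence the integral in (2) is at least \(\delta^3/3\). The opposite sign is treated to the left of \(x_0\). Thus \(\|P_H-F_n\|^3\le3\{d(H)+1/n\}^2\), which settles case (C). ∎

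**Lemma 2.** *For every \(H\), every interval \(I\) of length one, \(i\in\{0,1\}\) and \(i\le j\le2\),*
\[
\max_I|Y_H^{(j)}|\le L^C\int_I|Y_H^{(i)}|+e^{-L^2}.
\]

**Proof.** Fourier inversion gives \(\|\Phi^{(r)}\|\le C\sqrt{r!}\). So the Taylor polynomial of degree \(\lceil L^2\rceil\) at the midpoint of \(I\) approximates \(Y_H\) and its first two derivatives on \(I\) within \(e^{-2L^2}\). Apply the inequalities of Nikolskii and Markov to the \(i\)th derivative of this polynomial. ∎

## 3. Approximation of the empirical process by Hermite functions

In Sections 3 and 4 we treat two settings together.

**(A)** \(\Theta\) is a compact interval, and \(G\) has a nonzero absolutely continuous part. Put
\[
s=1,\qquad k=1+a,\qquad m=\big\lceil\{1+(\log L)^{-1/2}\}\mu_n\big\rceil .
\]

**(B)** \(\Theta\) is the real line, and \(G=N(0,\tau^2)\) with \(\tau>0\). Put
\[
s^2=1+\tau^2,\qquad \sinh\sigma=\frac{\sqrt{1+a}}\tau,\qquad k=\frac{1+a}{s^2\tanh\sigma},\qquad m=\frac L{2\sigma}.
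\]
We then have
\[
k\tanh\sigma=(1+a)/s^2,\qquad k\coth\sigma=1+a/s^2. \tag{3}
\]

In both settings \(m=O(L)\), \(\log L=o(m)\), \(|f'(x)/f(x)|\le C(1+|x|)\) and
\[
f(x)=\exp\{-x^2/(2s^2)+O(1+|x|)\}. \tag{4}
\]

Let \(N(y)=(\int y^2f)^{1/2}\) in case (C), with inner product \(\langle\cdot,\cdot\rangle\), and let \(N(y)=\|y\|\) in case (K). Put \(w(z)=\exp\{-az^2/(2s^2)\}\). For real \(j>0\), define
\[
W_j=\{y:\ w(x)y(x)e^{kx^2/2}\text{ is a polynomial of degree}\le j\},\qquad b_j=\sqrt{2j/k},\qquad I_j=[-b_j,b_j].
\]

By the theorem of Komlós, Major and Tusnády [11], we may assume that \(\|\sqrt n(F_n-F)-Z\|=O_p(L/\sqrt n)\), where \(Z=B_n\circ F\) and \(B_n\) is a Brownian bridge. A Brownian bridge is Hölder continuous of order \(2/5\) and vanishes at 0 and 1. So, by Lemma 1, the following hold outside an event of probability \(o(1)\):
\[
\begin{gathered}
\|\sqrt n(F_n-F)-Z\|\le n^{-2/5},\qquad \sqrt n\,d(\hat G_n)\le\log m,\qquad K_n\le n^{-3/10},\qquad \|Z\|\le\log m,\\
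|Z(x)|\le Ce^{-cx^2}\log m,\qquad |Z(x)-Z(x')|\le|x-x'|^{2/5}\log m .
\end{gathered}\tag{5}
\]
All pathwise estimates below are made on the event (5), and their \(o(m)\) terms are nonrandom.

We recall some facts on the orthonormal Hermite functions \(\psi_i\); see [14], [15]. They are given by
\[
\sum_{i\ge0}\psi_i(x)\frac{t^i}{\sqrt{i!}}=\pi^{-1/4}\exp\Big(-\frac{x^2}2+\sqrt2\,xt-\frac{t^2}2\Big). \tag{6}
\]
They satisfy \(\|\psi_i\|\le1\) and \(\|\psi_i'\|+\|x\psi_i\|\le C\sqrt{i+1}\). Their zeros are real, simple and smaller than \(\sqrt{2i+1}\) in modulus. Put
\[
\Lambda(\zeta)=\operatorname{Re}\big\{\log(\zeta+\sqrt{\zeta^2-1})-\zeta\sqrt{\zeta^2-1}\big\},
\]
where \(\sqrt{\zeta^2-1}\sim\zeta\) at infinity. This function vanishes on \([-1,1]\), is harmonic elsewhere and is locally Lipschitz. The expression in braces has derivative \(-2\sqrt{\zeta^2-1}\). In particular, for each \(\zeta_0>1\) we have \(\Lambda(\zeta)\le-c\zeta^2\) for real \(|\zeta|\ge\zeta_0\). The Plancherel–Rotach asymptotics give
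\[
i^{-1}\log|\psi_i(\sqrt{2i}\,\zeta)|\to\Lambda(\zeta)\quad\text{locally uniformly off }[-1,1]. \tag{7}
\]

For \(y\in W_j\), the function \(\log|(wy)(b_j\zeta)|-j\Lambda(\zeta)\) is subharmonic off \([-1,1]\) and bounded above at infinity. This gives the weighted Bernstein–Walsh inequality [14]:
\[
|(wy)(b_j\zeta)|\le e^{j\Lambda(\zeta)}\max_{I_j}|wy|\qquad\text{for all complex }\zeta. \tag{8}
\]
Write \(wy=\sum_{i\le j}c_i\psi_i(\sqrt k\,x)\). By (8) and Parseval's identity, \(\sum|c_i|\le j^C\|wy\|\), and hence \(\|(wy)'\|\le j^C\|wy\|\). So \(|wy|\ge\|wy\|/2\) on a subinterval of \(I_j\) of length \(j^{-C}\). With (4) and (8), this shows that, uniformly on \(W_j\),
\[
N(y),\quad N(y1_{I_j}),\quad\|wy\|,\quad\textstyle\sum|c_i|\quad\text{agree up to factors }e^{o(j)}. \tag{9}
\]

Let \(\Gamma_r\) be the ellipse \(\{\cosh(r+it):t\text{ real}\}\), and let \(E_r\) be the closed region which it bounds.

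**Lemma 3.** *Fix \(r,\varepsilon>0\). Let \(j\to\infty\), and let \(u=u_j\) be entire functions with \(|u|\le e^{o(j)}\) on \(I_j\).*

*(a) Let \(J\) be a nondegenerate closed interval in \((-1,1)\) or in \((1,\cosh r)\). Suppose that \(|u(b_j\zeta)|\) is at most \(e^{j\Lambda(\zeta)+o(j)}\) on \(\Gamma_r\) and at most \(e^{j(\Lambda(\zeta)-\varepsilon)}\) on \(J\). Then*
\[
|u(b_j\zeta)|\le e^{j(\Lambda(\zeta)-\omega(\zeta))+o(j)}\quad\text{on }E_r .
\]
*Here \(\omega\ge0\) is continuous and depends only on \(r,\varepsilon,J\). In the interior of \(E_r\) it is positive off \([-1,1]\) and harmonic off \([-1,1]\cup J\).*

*(b) Suppose that \(|u(b_j\zeta)|\le e^{j(\Lambda(\zeta)-\varepsilon)}\) on \(\Gamma_r\). There are \(\delta,c>0\), not depending on \(u\), such that for large \(j\) some \(y\in W_{(1-\delta)j}\) satisfies \(N(1_{I_j}u/w-y)\le e^{-cj}\).*

**Proof.** (a) Let \(\omega\) solve the Dirichlet problem in the interior of \(E_r\) with \([-1,1]\cup J\) removed. This domain is connected and regular. If \(J\subset(1,\cosh r)\), take the boundary value \(\varepsilon\) on \(J\). If \(J\subset(-1,1)\), take a tent function of height \(\varepsilon\) on \(J\). Take zero on the rest of the boundary. The function \(\log|u(b_j\zeta)|-j\Lambda+j\omega\) is subharmonic in the domain and at most \(o(j)\) on its boundary, so the maximum principle applies.

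(b) Put \(l=\lfloor(1-\delta)j\rfloor\). Interpolate \(u(z)e^{kz^2/2}\) by a polynomial of degree less than \(l\) at the zeros of \(\psi_l(\sqrt k\,z)\), and let \(y\in W_l\) be the corresponding function. Hermite's remainder formula gives, for \(x\in I_j\),
\[
u(x)-w(x)y(x)=\frac1{2\pi i}\oint_{b_j\Gamma_r}\frac{\psi_l(\sqrt k\,x)}{\psi_l(\sqrt k\,z)}\,\frac{u(z)}{z-x}\,dz .
\]
By (7), \(j^{-1}\log|\psi_l(\sqrt k\,b_j\zeta)|\) tends to \((1-\delta)\Lambda(\zeta/\sqrt{1-\delta})\) uniformly on \(\Gamma_r\). For small \(\delta\) this limit exceeds \(\Lambda(\zeta)-\varepsilon/2\). Hence \(|u-wy|\le e^{-\varepsilon j/3}\) on \(I_j\). In particular \(|wy|\le e^{o(j)}\) on \(I_l\). Then (8), with index \(l\), gives \(|w(x)y(x)|\le e^{o(j)-cx^2}\) outside \(I_j\). These two bounds and (4) prove the assertion. ∎

**Lemma 4.** *Consider case (C). For each \(\varepsilon>0\) there is \(\delta>0\) such that, for large \(j\), every nonrandom \(y\in W_j\) with \(\operatorname{Var}\langle Z,y\rangle\le e^{-\varepsilon j}N(y)^2\) is within distance \(N(y)/2\) of \(W_{(1-\delta)j}\).*

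**Proof.** Take any sequence of such functions with \(N(y)=1\), and put \(u=wy\). Then \(\|u\|+\|u'\|\le e^{o(j)}\). The variance in question equals \(\operatorname{Var}V(X_1)\), where \(V(x)=\int_0^xyf\).

Suppose that \(|u(x_0)|\ge e^{-\varepsilon j/10}\) for some \(|x_0|\le\eta b_j\). Then \(u\) has constant sign and \(|y|\ge|u|\ge e^{-\varepsilon j/10}/2\) on an interval \(I\ni x_0\) of length \(e^{-\varepsilon j/10-o(j)}\). By (4),
\[
\operatorname{Var}V(X_1)\ge c|I|^3\,\min_I|V'|^2\,\min_If\ge\exp\{-\varepsilon j/2-C\eta^2j-o(j)\}.
\]
For small \(\eta=\eta(\varepsilon)\) this contradicts the hypothesis.

Thus \(|u|\le e^{-\varepsilon j/10}\) on \([-\eta b_j,\eta b_j]\). By (8), Lemma 3(a) applies with \(r=2\) and \(J=[-\eta,\eta]\). Then Lemma 3(b) applies with \(r=1\). It gives \(y_1\in W_{(1-\delta)j}\) with \(N((y-y_1)1_{I_j})\le e^{-cj}\), and so \(N(y-y_1)\to0\) by (9). ∎

Put \(\Delta_j=\min\{N(Z-y):y\in W_j\}\). The next lemma shows that the gain from additional degrees is not exponentially small.

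**Lemma 5.** *For fixed \(0<\delta<\delta'<1\) and \(\varepsilon>0\),*
\[
\Pr\{\Delta_{(1-\delta')m}-\Delta_{(1-\delta)m}\ge e^{-\varepsilon m}\}\to1 .
\]

**Proof.** Put \(j=\lfloor(1-\delta')m\rfloor\).

*Case (C).* Let \(y\in W_{j+1}\) be a unit vector orthogonal to \(W_j\). Then \(\Delta_j^2-\Delta_{j+1}^2=\langle Z,y\rangle^2\). By Lemma 4, the normal variable \(\langle Z,y\rangle\) has variance at least \(e^{-\varepsilon m/2}\). Since \(\Delta_j\le\log m\), the assertion follows.

*Case (K).* Here \(w=1\). Let \(v\in W_j\) be a best approximation to \(Z\), and put \(\rho=Z-v\) and \(\Delta=\|\rho\|=\Delta_j\). Then \(\|v\|\le2\log m\).

We first bound \(\Delta\) from below. By (8) and Cauchy's estimate on discs of radius \(m^{-1/2}\), we have \(|v^{(4)}|\le Cm^2\log m\) on \([0,1]\). So the fourth difference of \(v\) at 0, with step \(m^{-3/5}\), is \(O(m^{-2/5}\log m)\). The same difference of \(Z\) is normal with variance at least \(cm^{-3/5}\). Hence \(\Delta\ge m^{-1/3}\) with probability tending to one, and we assume this.

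Put \(l=\log m\) and \(\nu=\lceil m^{9/10}\rceil\). By Jackson's theorem and (5), a polynomial \(q_1\) of degree at most \(\nu\) approximates \(Z\) on \([-l,l]\) within \(C(l/\nu)^{2/5}\log m=o(\Delta)\). The function
\[
y_0(x)=q_1(x)\,e^{-kx^2/2}\sum_{i\le\nu}\frac{(kx^2/2)^i}{i!}
\]
belongs to \(W_{3\nu}\) and also equals \(Z+o(\Delta)\) on \([-l,l]\). Put \(q(x)=(2x/l)^{2\nu}\). Chebyshev's inequality gives \(|y_0|\le2\sqrt q\,\log m\) for \(|x|\ge l\). Define
\[
y=y_0-v-qv\in W_{j+2\nu}.
\]

We claim that \(y\operatorname{sgn}\rho\ge\Delta/4\) at every point where \(|\rho|\ge\Delta/2\). If such a point has \(|x|\ge l/4\), then \(Z=o(\Delta)\) there, and so \(-v\operatorname{sgn}\rho\ge\Delta/4\). There are three ranges.

- For \(|x|\le l/4\), we have \(q\le4^{-\nu}\), so \(y=\rho+o(\Delta)\).
- For \(l/4\le|x|\le l\), we have \(y=\rho+o(\Delta)-qv\), and \(-qv\) has the sign of \(\rho\).
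- For \(|x|\ge l\), we have \(y\operatorname{sgn}\rho\ge(1+q)\Delta/4-2\sqrt q\log m\ge\Delta/4\), since \(\sqrt q\ge2^\nu\).

This proves the claim. By (8), \(\|y\|\) is attained in \(I_{j+2\nu}\), so \(\Delta/4\le\|y\|\le m^{C\nu}=e^{o(m)}\). Take \(t=\Delta/(4\|y\|)\). Then \(|\rho-ty|\le\Delta-t\Delta/4\) where \(|\rho|\ge\Delta/2\), and \(|\rho-ty|\le3\Delta/4\) elsewhere. Therefore \(\Delta_j-\Delta_{j+2\nu}\ge t\Delta/4\ge e^{-o(m)}\). ∎

## 4. Behaviour of \(\hat G_n\) in the tails

We first show that mixtures can reproduce the functions of \(W_{(1-\delta)m}\). The moment expansion used in setting (A) is standard; see Wu and Yang [16]. Hermite perturbations of a normal prior, used in setting (B), appear in the minimax lower bounds of Kim [10] and of Polyanskiy and Wu [12].

**Lemma 6.** *Let \(0<\delta<1\). For large \(n\) and every \(y\in W_{(1-\delta)m}\) with \(N(y)\le n^{\delta/5}\), there is a d.f. \(H\) on \(\Theta\) with*
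\[
|dH/dG-1|\le n^{-\delta/5},\qquad\|Y_H-y\|\le n^{-\delta/5}.
\]

**Proof.** Put \(j=\lfloor(1-\delta)m\rfloor\).

*Setting (A).* Here \(m\log m\sim L\) and \(e^{O(m)}=n^{o(1)}\). Taylor's formula gives
\[
Y_H=\sqrt n\sum_{i\ge1}\frac{(-1)^i\Phi^{(i)}}{i!}\int\theta^i\,d(H-G).
\]
Since \(y\) is \(\varphi\) times a polynomial, we can write \(y=\sum_{i=1}^{j+1}(-1)^i\alpha_i\Phi^{(i)}/i!\). Orthogonality of the Hermite polynomials, (8) and (9) give
\[
\sum_i\frac{\alpha_i^2}{i\cdot i!}=\int\frac{y^2}\varphi\le e^{O(m)}N(y)^2 .
\]
Thus \(|\alpha_i|\le n^{(1-\delta)/2+o(1)}N(y)\).

On some set of positive measure, \(G\) dominates a positive multiple of Lebesgue measure. By Remez's inequality, the smallest eigenvalue of the matrix \((\int\theta^{i+l}dG)_{0\le i,l\le2m}\) is therefore at least \(e^{-Cm}\). Let \(q\) be the polynomial of degree at most \(2m\) for which \(\int\theta^iq\,dG\) equals \(\alpha_i/\sqrt n\) when \(1\le i\le j+1\), and equals zero for the other \(i\in\{0,\dots,2m\}\). Then \(\max_\Theta|q|\le n^{-\delta/2+o(1)}N(y)\le n^{-\delta/5}\). Take \(dH=(1+q)\,dG\). The terms with \(i>2m\) give
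\[
\|Y_H-y\|\le\sqrt n\sum_{i>2m}C^i/\sqrt{i!}=n^{-1/2+o(1)}.
\]

*Setting (B).* Put \(\kappa=k^{-1/2}\sinh\sigma\) and \(Q=1+\tau^{-2}+\kappa^2\). By (3), \(Q=k^{-1}e^\sigma\sinh\sigma\), and
\[
1-1/Q=k-a/s^2,\qquad\kappa/Q=\sqrt k\,e^{-\sigma},\qquad1-2\kappa^2/Q=e^{-2\sigma}.
\]
A Gaussian integration of (6) now gives
\[
\int\varphi(x-\theta)\,e^{-\theta^2/(2\tau^2)}\psi_i(\kappa\theta)\,d\theta=Q^{-1/2}e^{-i\sigma}\,\psi_i(\sqrt k\,x)/w(x).
\]
For \(wy=\sum_{i\le j}c_i\psi_i(\sqrt k\,x)\), put
\[
U(\theta)=Q^{1/2}e^{-\theta^2/(2\tau^2)}\sum_{i\le j}c_ie^{i\sigma}\psi_i(\kappa\theta).
\]
Then \(\varphi*U=y\) and \(U(\pm\infty)=0\). Since \(e^{m\sigma}=\sqrt n\), (9) gives \(|U'|\le n^{(1-\delta)/2+o(1)}N(y)\,G'\). So \(H=G+U/\sqrt n\) is a d.f. with the required density, and \(Y_H=y\). ∎

**Lemma 7.** *Fix \(A,\varepsilon>0\), and put \(\ell_n=\min(h_n^2,R_n)\). If \(|x|\le Ab_m\) and \(\ell_n\le n^{-\varepsilon}f(x)\), then*
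\[
|D'(x)|\le e^{o(m)}\big\{\sqrt{\ell_nf(x)}+|D'(0)|f(x)\big\}+e^{-L^2}.
\]

**Proof.** Suppose that \(\ell_n=h_n^2\), and let \(I\ni x\) have length one. Then \(\int_I|D'|\le2h_n(\int_If)^{1/2}+h_n^2\). On \(I\), the density \(f\) varies by a factor \(e^{o(m)}\). So the assertion follows from Lemma 2.

Suppose that \(\ell_n=R_n\). Schwarz's inequality and (4) give
\[
\Big|\log\frac{\hat p(x)}{f(x)}-\log\frac{\hat p(0)}{f(0)}\Big|\le\Big|R_n\int_0^x\frac1f\Big|^{1/2}\le e^{o(m)}\sqrt{R_n/f(x)}=o(1).
\]
Also \(D'(0)=o(1)\), by (5) and Lemma 2. We conclude by exponentiating. ∎

**Lemma 8.** *Fix \(r,\varepsilon>0\) and a nondegenerate closed interval \(J\subset(1,\cosh r)\). Consider the conditions*

*(i) \(|\hat p/f-1|\le n^{-\varepsilon}\) on \(I_m\);*

*(ii) \(|(wY')(b_m\zeta)|\le e^{m\Lambda(\zeta)+o(m)}\) on \(\Gamma_r\), with a given nonrandom \(o(m)\);*

*(iii) \(|(wY')(b_m\zeta)|\le e^{m(\Lambda(\zeta)-\varepsilon)}\) on \(J\).*

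*On the event (5), condition (i) implies \(N(Y1_{I_m})\le3\log m\). The probability that (i), (ii) and (iii) all hold tends to zero.*

**Proof.** Fix \(0<\delta<1\). Apply Lemma 6 to a best approximation of \(Z\) in \(W_{(1-\delta)m}\). The resulting \(H\) has \(|p_H/f-1|\le n^{-\delta/5}\). So (1), (2) and (5) give \(\sqrt n\,d(\hat G_n)\le\Delta_{(1-\delta)m}+n^{-c}\). Under (i), another use of (2) and (5) gives
\[
N((Y-Z)1_{I_m})\le\Delta_{(1-\delta)m}+n^{-c},\qquad c=c(\delta,\varepsilon). \tag{10}
\]
This proves the first assertion. By Lemma 2 and (4), it follows that \(w(|Y|+|Y'|)\le e^{o(m)}\) on \(I_m\).

Assume (ii) and (iii) as well. Lemma 3(a) gives
\[
|(wY')(b_m\zeta)|\le e^{m(\Lambda(\zeta)-\omega(\zeta))+o(m)}\quad\text{on }E_r. \tag{11}
\]
Write \(\zeta=\xi+i\eta\). The function \(\omega\) is positive and harmonic on each side of \([-1,1]\). By Hopf's lemma there is \(\gamma\in(0,1)\) with \(\omega(\zeta)\ge\gamma|\eta|\) for \(|\xi|\le3/4\) and \(|\eta|\le\gamma\).

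We cut off the tails with the entire function
\[
\chi(z)=\int_{-b_m/2}^{b_m/2}\varphi(z-\theta)\,d\theta .
\]
It lies in \([0,1]\) on the real line, and \(|\chi(z)|\le e^{(\operatorname{Im}z)^2/2}\chi(\operatorname{Re}z)\). We bound \(u=w\chi Y\) on \(b_m\Gamma_t\) for a small fixed \(t\in(0,r)\). The constants \(C\) below do not depend on \(t\).

Let \(\zeta\in\Gamma_t\) with \(|\xi|\le3/4\). Then \(t/2\le|\eta|\le2t\). Integrate \(Y'\) along the vertical segment from \(b_m\xi\) to \(b_m\zeta\). Along this segment \(|w|\) varies by a factor at most \(e^{Ct^2m}\). Also \(\Lambda-\gamma|\eta|\) increases along it, since its derivative in \(|\eta|\) is \(2\operatorname{Re}\sqrt{1-\zeta^2}-\gamma>0\). So (11) gives
\[
|u(b_m\zeta)|\le\exp\{m(\Lambda(\zeta)-\gamma t/2+Ct^2)+o(m)\}.
\]

Let \(\zeta\in\Gamma_t\) with \(|\xi|>3/4\). Integrate \(Y'\) from the nearest point of \(I_m\). On that segment \(|\Lambda|\le Ct\), and \(|w|\) varies by a factor at most \(e^{Ctm}\). Moreover \(\chi(b_m\xi)\le e^{-b_m^2/32}\). Hence
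\[
|u(b_m\zeta)|\le\exp\{m(\Lambda(\zeta)-1/(16k)+Ct)+o(m)\}.
\]

For small \(t\), Lemma 3(b) therefore applies on \(\Gamma_t\). It gives a nonrandom \(\delta'>0\) and some \(y\in W_{(1-\delta')m}\) with \(N(\chi Y1_{I_m}-y)\le e^{-cm}\). By (5), \(N(Z-\chi Z1_{I_m})\le e^{-cm}\). Using \(0\le\chi\le1\), and then (10) with \(\delta=\delta'/2\), we get
\[
\Delta_{(1-\delta')m}\le N((Z-Y)1_{I_m})+2e^{-cm}\le\Delta_{(1-\delta'/2)m}+n^{-c}+2e^{-cm}.
\]
Since \(m=O(L)\), Lemma 5 shows that this has probability \(o(1)\). ∎

## 5. Exact rates for a compact parameter set

This section concerns setting (A), where \(m\sim\mu_n\). For \(0\le\lambda<1\), differentiation gives
\[
\max_{\zeta\text{ real}}\{\Lambda(\zeta)+\lambda\zeta^2\}=\frac12\log\frac{1+\lambda}{1-\lambda},\quad\text{attained at }\zeta=(1-\lambda^2)^{-1/2}. \tag{12}
\]

**Lemma 9.** *Let \(H\) be a d.f. on \(\Theta\), and let \(i\in\{0,1,2\}\).*

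*(a) For each integer \(j\ge m\), there is \(y\in W_j\) such that, for all complex \(z\),*
\[
|Y_H^{(i)}(z)-y(z)|\le\sqrt n\,(C/j)^{j/2}\,|e^{-z^2/2}|\,e^{|z|^2/8}.
\]

*(b) If \(N(Y_H1_{I_m})\le3m\), then \(|(wY_H^{(i)})(b_m\zeta)|\le e^{m\Lambda(\zeta)+o(m)}\) on every bounded set of complex \(\zeta\). Moreover, for all real \(x\),*
\[
|Y_H^{(i)}(x)|\le\exp\{m\Lambda(x/b_m)+ax^2/2+o(m)\}+e^{-3x^2/8}. \tag{13}
\]
*These bounds are uniform in \(H\).*

**Proof.** (a) We have \(\Phi(z-\theta)-\Phi(z)=-\int_0^\theta\varphi(z-t)\,dt\), and \(\Theta\) is bounded. So the entire function \(e^{z^2/2}Y_H^{(i)}(z)\) is bounded by \(C\sqrt n\,e^{C|z|}\). By Cauchy's estimate, its \(l\)th Taylor coefficient is at most \(\sqrt n(C/l)^l\) in modulus. Truncate the series at degree \(j\), and use \(|z|^l\le(4l)^{l/2}e^{|z|^2/8}\).

(b) By the choice of \(m\),
\[
\sqrt n\,(C/m)^{m/2}=\exp\{-(\tfrac12+o(1))\,m\sqrt{\log L}\},
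\]
which is smaller than \(e^{-Am}\) for every fixed \(A\). By Lemma 2 and (4), \(w|Y_H^{(i)}|\le e^{o(m)}\) on \(I_m\). So the function \(y\) of part (a), with \(j=m\), obeys the same bound. Apply (8) to \(y\) and add the remainder. ∎

**Theorem 1.** *Let \(\Theta\) be a compact interval, and let \(G\) have a nonzero absolutely continuous part. In case (C),*
\[
nK_n^2=2^{(1+o_p(1))\mu_n},\qquad nh_n^2=5^{(1+o_p(1))\mu_n},\qquad nR_n=5^{(1+o_p(1))\mu_n}.
\]
*In case (K),*
\[
nh_n^2=3^{(1+o_p(1))\mu_n},\qquad nR_n=3^{(1+o_p(1))\mu_n}.
\]

**Proof.** We have \(f\ge n^{-o(1)}\) on \(I_m\). So (5) and Lemma 2 give condition (i) of Lemma 8 for every \(\varepsilon\le1/4\). Hence \(N(Y1_{I_m})\le3\log m\), and Lemma 9(b) applies to \(\hat G_n\). In particular, (ii) holds for every \(r\).

Put \(\lambda_0=a/(1+a)\) and \(\lambda_1=(a+\frac12)/(1+a)\). For \(x=b_m\zeta\),
\[
\frac{ax^2}2=m\lambda_0\zeta^2,\qquad\frac{ax^2}2+\frac{x^2}4=m\lambda_1\zeta^2,\qquad
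\frac{1+\lambda_0}{1-\lambda_0}=1+2a,\qquad\frac{1+\lambda_1}{1-\lambda_1}=3+4a .
\]

*Upper bounds.* We use the identity
\[
\Big(\frac{\hat p'}{\hat p}-\frac{f'}f\Big)f=D''-\frac{\hat p'}{\hat p}\,D' \tag{14}
\]
and the bound \(|\hat p'/\hat p|\le|x|+C\). They give the second of the inequalities
\[
nh_n^2\le\int\frac{Y'^2}f,\qquad nR_n\le C\int(1+x^2)\frac{Y'^2+Y''^2}f ,
\]
the first being immediate. By (4), (12) and (13), both right sides are at most \((3+4a)^me^{o(m)}\). Here the tails are integrable because \(\Lambda(\zeta)\sim-\zeta^2\) and \(\lambda_1<1\). In the same way, \(nK_n^2\le(1+2a)^me^{o(m)}\).

*Lower bounds.* Fix \(\varepsilon\in(0,1/4)\). By Lemma 8, condition (iii) fails with probability tending to one for each \(J\subset(1,\infty)\). Take \(J\) to be a short interval around \((1-\lambda_1^2)^{-1/2}\). By (4) and (12), with probability tending to one some \(x\in b_mJ\) has
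\[
Y'(x)^2/f(x)\ge(3+4a)^me^{-3\varepsilon m}.
\]
By the upper bounds, Lemma 7 applies at \(x\). Since \(|Y'(0)|\le e^{o(m)}\), it bounds the left side by \(e^{o(m)}(n\ell_n+1)\). As \(\varepsilon\) is arbitrary, the assertions on \(h_n^2\) and \(R_n\) follow.

In case (C), take also a short interval \(J\) around \((1-\lambda_0^2)^{-1/2}\). We obtain \(\|Y'\|^2\ge2^me^{-3\varepsilon m}\) with probability tending to one. By Lemma 2, \(\|Y'\|\le L^C\sqrt n\,K_n+1\). This proves the assertion on \(K_n\). ∎

Every moment of \(G\) has an unbiased \(\sqrt n\)-consistent estimator, namely the sample average of a Hermite polynomial. The moments of the Choi–Bulgren estimator converge more slowly.

**Theorem 2.** *Under the assumptions of Theorem 1, in case (C), every nonconstant polynomial \(g\) satisfies*
\[
n\Big(\int g\,d\hat G_n-\int g\,dG\Big)^2=2^{(1+o_p(1))\mu_n}.
\]

**Proof.** Let \(q\) be the polynomial with \(\varphi*q=g\), and put \(T(y)=-\int q'y\,dx\). Integration by parts gives \(T(Y)=\sqrt n\int g\,d(\hat G_n-G)\). The upper bound follows from (12) and (13). For the lower bound we must exclude cancellation in this integral.

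*Step 1: the norm of \(T\) on \((W_j,N)\) is \(2^{j/2}e^{o(j)}\).* The upper estimate follows from (8), (9) and (12). Put \(e_i=\psi_i(\sqrt k\,x)/w\), so that \(N(e_i)=e^{o(i)}\). Since \(k=3/2\), (6) gives
\[
\sum_iT(e_i)\frac{t^i}{\sqrt{i!}}=-\pi^{-1/4}\sqrt{2\pi}\;g'(\sqrt3\,t)\,e^{t^2}.
\]
Let \(r\) be the degree of \(g'\). As \(i\to\infty\) with \(i-r\) even, the leading term of \(g'\) dominates the coefficient of \(t^i\). Thus
\[
|T(e_i)|\sim c\sqrt{i!}\,/\,((i-r)/2)!=2^{i/2}e^{o(i)}.
\]

*Step 2: reduction to a projection.* Fix a small \(\delta>0\). Let \(\Pi_1\) and \(\Pi_2\) be the orthogonal projections on \(W_{(1-\delta)m}\) and \(W_{(1+\delta)m}\), and put \(\Pi=\Pi_2-\Pi_1\). By Lemma 9(a), every \(Y_H\) is an element of \(W_{(1+\delta)m}\) plus a remainder bounded by \(n^{-\delta/3}e^{-3x^2/8}\) on the real line. In particular, \(N(Y_H-\Pi_2Y_H)\le n^{-\delta/3}\).

Whenever Lemma 9(b) applies to \(H\), we have \(\|Y_H\|\le n^{o(1)}\) and \(\int|p_H-f|\le n^{-1/2+o(1)}\). Then (2) and (5) give
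\[
|n\,d(H)^2-N(Y_H-Z)^2|\le n^{-1/3}. \tag{15}
\]
This holds for \(\hat G_n\). So \(\hat G_n\) belongs to the nonrandom convex set \(\mathcal H=\{H:N(Y_H)\le m\}\).

Let \(\mathcal C\) be the closure of \(\{\Pi Y_H:H\in\mathcal H\}\), and let \(v\) be the point of \(\mathcal C\) nearest to \(\Pi Z\). Then \(y^*=\Pi_1Z+v\) is the point of the closed convex set \(W_{(1-\delta)m}+\mathcal C\) nearest to \(Z\).

Choose \(H_0\in\mathcal H\) with \(N(\Pi Y_{H_0}-v)\le1/n\), and put \(t=n^{-\delta/10}\). Apply Lemma 6 to \(t^{-1}\Pi_1(Z-Y_{H_0})\), obtaining \(H_1\). Then \(H=(1-t)H_0+tH_1\) satisfies \(N(Y_H-y^*)\le n^{-c}\) and \(N(Y_H)\le3m\). By (1) and (15),
\[
N(Y-Z)^2\le N(y^*-Z)^2+n^{-c}.
\]
Since \(\Pi_2Y\in W_{(1-\delta)m}+\mathcal C\), the projection inequality gives
\[
N(\Pi_2Y-y^*)^2\le N(\Pi_2Y-Z)^2-N(y^*-Z)^2\le n^{-c}.
\]
The norm of \(T\) on \(W_{(1+\delta)m}\) is \(n^{o(1)}\), and \(T\) of the remainder above is \(o(1)\). Therefore \(T(Y)=T(y^*)+o_p(1)\).

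*Step 3: a conditional variance.* Let \(y_1\in W_{(1-\delta)m}\) represent \(T\) on that space. Then \(T(y^*)=\langle Z,y_1\rangle+T(v)\), and \(v\) is a function of \(\Pi Z\). Given \(\Pi Z\), the variable \(T(y^*)\) is therefore normal. Its conditional variance is \(\operatorname{Var}\langle Z,y\rangle\), where \(y=y_1+y_2\) for some nonrandom \(y_2\) in the range of \(\Pi\).

By Step 1, \(N(y)\ge N(y_1)=2^{(1-\delta)m/2}e^{o(m)}\). The projection of \(y\) on \(W_{(1-2\delta)m}\) represents \(T\) there, so its norm is \(2^{(1-2\delta)m/2}e^{o(m)}=o(N(y))\). Hence \(y\) is not within \(N(y)/2\) of \(W_{(1-2\delta)m}\).

Given a small \(\varepsilon>0\), let \(\delta_1\) be the constant of Lemma 4, and take \(\delta\le\min(\varepsilon,\delta_1/3)\). Then \((1-\delta_1)(1+\delta)\le1-2\delta\). Lemma 4, with \(j=(1+\delta)m\), now gives
\[
\operatorname{Var}\langle Z,y\rangle\ge e^{-2\varepsilon m}N(y)^2\ge2^me^{-3\varepsilon m}.
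\]
Whatever the conditional mean may be, it follows that \(\Pr\{T(y^*)^2\le2^me^{-4\varepsilon m}\}\le e^{-\varepsilon m/2}\). With Step 2, this proves the lower bound. ∎

## 6. Sharp exponents on the real line

Recall that \(\beta=1/3\) in case (C) and \(\beta=1/2\) in case (K).

**Theorem 3.** *Let \(\Theta\) be the real line.*

*(a) If \(G\) is sub-Gaussian, that is, \(\int e^{c\theta^2}dG<\infty\) for some \(c>0\), then \(K_n\), \(h_n^2\) and \(R_n\) are \(O_p(n^{-\beta}(\log n)^C)\).*

*(b) Let \(G=N(0,\tau^2)\) with \(\tau>0\), and put*
\[
\beta(\tau)=\beta\,\frac{\sinh2\sigma}{2\sigma},\qquad\sinh\sigma=\frac{\sqrt{1+a}}\tau .
\]
*Then, for every \(\varepsilon>0\),*
\[
\Pr\{\min(K_n,h_n^2,R_n)>n^{-\beta(\tau)-\varepsilon}\}\to1 .
\]

*Since \(\beta(\tau)\to\beta\) as \(\tau\to\infty\), the exponent in (a) cannot be increased for any of the three losses.*

**Proof.** (a) Lemma 1 gives the bound on \(K_n\). By Lemma 2, \(\|D'\|+\|D''\|\le L^CK_n+1/n\). Choose \(x_n=C\sqrt L\) with \(\int_{|x|>x_n}(1+x^2)f\le1/n\). The mass of \(\hat p\) outside \([-x_n,x_n]\) is at most \(1/n+2K_n\). Hence
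\[
h_n^2\le\int|D'|\le L^C(K_n+1/n).
\]

Since \(K_n\to0\) in probability, \(\hat G_n\) gives mass at least \(1/4\) to a fixed interval with probability tending to one. Then \(\hat p(x)\ge ce^{-x^2}\), and \(f\) obeys the same bound. As in [8], Jensen's inequality for the posterior distribution gives \((p_H'/p_H)^2\le-\log(2\pi p_H^2)\). So both logarithmic derivatives are bounded by \(C(1+|x|)\). By (14),
\[
R_n\le Cx_n^2\int_{-x_n}^{x_n}(|D'|+|D''|)+C/n\le L^C(K_n+1/n).
\]

(b) We are in setting (B). Put \(x_0=b_m\cosh\sigma\). By (3), \(x_0^2/(2s^2)=\beta(\tau)L\), so \(f\ge cn^{-\beta(\tau)}\) on \([-x_0,x_0]\). Suppose that one of the three losses is at most \(n^{-\beta(\tau)-\varepsilon}\). We use Lemma 2 if it is \(K_n\). Otherwise we use Lemma 7 together with \(|D'(0)|\le n^{-1/4}\). In either case there is a fixed \(\varepsilon'>0\) with
\[
|\hat p-f|\le n^{-\varepsilon'}f\quad\text{on }[-x_0,x_0]. \tag{16}
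\]
This gives condition (i) of Lemma 8.

Let \(\zeta=\cosh(\sigma+it)\in\Gamma_\sigma\), and write \(z=b_m\zeta=x+iv\). Then \(|x|\le x_0\). Since \(|\varphi(z-\theta)|=e^{v^2/2}\varphi(x-\theta)\), (16) gives
\[
|Y'(z)|\le3\sqrt n\,e^{v^2/2}f(x).
\]
On the other hand, \(\Lambda(\zeta)=\sigma-\sinh\sigma\cosh\sigma\cos2t\). By (3),
\[
m\Lambda(\zeta)=\frac L2-\frac k2\big(x^2\tanh\sigma-v^2\coth\sigma\big)
=\frac L2+\frac{v^2}2-\frac{x^2}{2s^2}+\log|w(z)|. \tag{17}
\]
Thus (ii) holds with \(r=\sigma\).

For real \(\zeta\), the quantity
\[
m^{-1}\log\{\sqrt n\,(wf)(b_m\zeta)\}-\Lambda(\zeta)
\]
is a fixed continuous function of \(\zeta\), up to \(O(1/m)\). By (17), that function vanishes at \(\cosh\sigma\). Since \(n^{-\varepsilon'}=e^{-2\sigma\varepsilon'm}\), (16) gives (iii), with the constant \(\sigma\varepsilon'\), on a short interval \(J\) to the left of \(\cosh\sigma\).

So (i)–(iii) hold with the constant \(\min(1,\sigma)\varepsilon'\). By Lemma 8, this has probability \(o(1)\). ∎

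For \(G=N(0,1)\), we have \(\beta(1)<0.63\) in case (C) and \(\beta(1)<0.81\) in case (K). Thus, already for a standard normal prior, the regret of both empirical Bayes rules exceeds \(1/n\) by a power of \(n\). We do not claim that \(\beta(\tau)\) is the exact exponent for a given \(\tau\).

Finally, Lemma 1 and Theorem 3 give the sharp quantitative form of Henna's step. For every family of continuous d.f.'s, the Choi–Bulgren fit converges in the sup norm at the rate \(n^{-1/3}\), and no larger exponent holds for all \(G\) even in the normal location family on the real line.

## References

[1] Chen, Jiahua (1995). Optimal rate of convergence for finite mixture models, *Ann. Statist.*, **23**, 221–233.

[2] Chen, Jiafeng and Wu, Y. (2026). Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation, arXiv:2605.02070.

[3] Choi, K. and Bulgren, W. G. (1968). An estimation procedure for mixtures of distributions, *J. Roy. Statist. Soc. B*, **30**, 444–460.

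[4] Deely, J. J. and Kruse, R. L. (1968). Construction of sequences estimating the mixing distribution, *Ann. Math. Statist.*, **39**, 286–288.

[5] Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation, *Ann. Statist.*, **46**, 2844–2870.

[6] Henna, J. (1983). A note on a consistent estimator of a mixing distribution function, *Ann. Inst. Statist. Math.*, **35**.

[7] Jana, S., Polyanskiy, Y. and Wu, Y. (2022). Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods, arXiv:2209.01328.

[8] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means, *Ann. Statist.*, **37**, 1647–1684.

[9] Jung, J. and Gao, C. (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures, arXiv:2602.03202.

[10] Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures, *Bernoulli*, **20**, 1802–1818.

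[11] Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I, *Z. Wahrsch. Verw. Gebiete*, **32**, 111–131.

[12] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems, arXiv:2109.03943.

[13] Robbins, H. (1964). The empirical Bayes approach to statistical decision problems, *Ann. Math. Statist.*, **35**, 1–20.

[14] Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*, Springer, Berlin.

[15] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., Providence.

[16] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments, *Ann. Statist.*, **48**, 1981–2007.

[17] Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities, *Statist. Sinica*, **19**, 1297–1318.
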